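# The Price of Summarized Advice: Scoring Rules vs. Dynamic Contracts under General Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** What does a designer lose by paying a forecaster for a single final report? We allow any process of private sequential learning with finitely many signals and $d$ outcomes, assuming a constant cost per signal, bounded rewards, risk neutrality and no discounting. If a learning plan can return to its starting point and there is no deadline, a scoring rule guarantees the plan with the same budget as any deterministic dynamic contract. This covers Wald's sequential test when its thresholds are not too close. In general, a contract with budget $B$, measured in signal costs, can be replaced by one fixed scoring rule with budget $O(B^2\ln d)$. The worst case is asymptotically $B^2/2$ for two outcomes and $(B^2\ln d)/2$ for many, and it arises with three periods. With $K$ times the dynamic budget, the worst-case loss of the best scoring rule in a decision problem with payoffs in $[0,1]$ is of order $\min\{1/K,(\ln d)/K^2\}$.

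**Keywords:** Scoring rules, dynamic contracts, sequential testing, moral hazard.
**JEL:** D82, D83, D86

## 1 Introduction

### 1.1 Overview

This paper asks how much a designer can gain by rewarding a forecaster's running account of his research, and not just his final forecast. Most work on incentives for learning considers only *scoring rules*, which depend on the final report and the outcome.

Li and Libgober (2023) showed that this restriction can matter. Their forecaster searches for a single Poisson signal. Scoring rules maximize his effort if beliefs do not drift, if the signal is conclusive, or if it takes only one value. They can fail if the signal is noisy and two-sided and beliefs drift slowly.

Two questions remain. What makes the timing of reports valuable once evidence can accumulate? And how valuable can timing be? We address both without imposing a particular learning technology.

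### 1.2 Model Summary

An agent can buy one signal per period about an outcome that is eventually verified. Signals may depend on the outcome and on one another in any way. Effort and signals are private. A contract conditions a bounded reward on the outcome and on all of the agent's messages. We call the bound the *budget*, and measure it in units of the cost of a signal. The designer wants to guarantee that the agent follows a given learning plan, or learns more. We compare the budgets that dynamic contracts and scoring rules need for this.

### 1.3 Results and Intuition

Our first result is that, without a deadline, timing helps to guarantee a plan only if learning is irreversible. Call a plan *reversible* if some possible sequence of signals keeps bringing the agent back to his starting point, or arbitrarily near it. For such plans a scoring rule needs no larger budget than any deterministic contract (Theorem 1).

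The reason is that a contract can use time only by withdrawing options. Along a path that keeps returning to the start, the withdrawals must taper off. The agent can then keep nearly all remaining options by claiming to be on that path, so he effectively faces a scoring rule. Since he is also back where he began, that rule could have been offered from the outset.

The theorem covers Wald's test for any i.i.d. signal with finitely many values, provided the thresholds are farther apart than one step up plus one step down. In particular, it covers Li and Libgober's noisy environment once signals can arrive repeatedly. Among conditions that refer only to the transition graph of a finite-state process, reversibility and an extension of their two-period result are the only ones that make scoring rules sufficient (Proposition 1).

For arbitrary learning we determine the worst case:

1. One scoring rule, which does not depend on the prior, the signals or the horizon, induces at least as much learning as every contract with budget $B$. Its budget is $B^2/2+B$ for two outcomes, and $(\frac12+o(1))B^2\ln d$ as the number $d$ of outcomes grows (Theorem 2).
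2. Both leading terms are sharp for large $B$, even if the scoring rule is tailored to a known process (Theorem 3). Three periods suffice, and the lost effort occurs with probability bounded away from zero.
3. With $K$ times the dynamic budget, the worst-case loss in a bounded decision problem is of order $\min\{1/K,(\ln d)/K^2\}$ (Theorem 4).

Li and Libgober show that dynamic contracts are useless with two periods. By Theorem 3, one more period gives them essentially all the worst-case power they can have.

### 1.4 Related Literature

The closest paper is Li and Libgober (2023). We take from it the question, the contracting environment, and the observation that menus shrink over time. Their results for conclusive and single-valued signals exploit special structure in an irreversible process, and ours do not imply them.

Theorem 2 builds on Li, Hartline, Shan and Wu (2022), who study one-shot learning. They find the optimal V-shaped rule for a known prior. They also show that the quadratic rule always provides at least the square of the optimal incentive, which is best possible up to a constant when the prior is unknown. Chen and Yu (2021) prove related max-min properties of quadratic and logarithmic rules under a bound on expected payments. The quadratic relation thus has a static precedent. We show that it bounds all dynamic contracts, and that dynamic contracts attain it when the process is *known*.

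For the latter step we elicit beliefs about future beliefs by offering options, an idea we take from Chambers and Lambert (2021). Our construction must separate arbitrarily many types with a small, fixed share of the budget.

Osband (1989), Neyman, Noarov and Weinberg (2021), and Whitmeyer and Zhang (2023) study static contracts for costly learning. Gerardi and Maestri (2012) study dynamic contracts for sequential testing. Frongillo and Waggoner (2018) derive scoring-rule markets from incentive compatibility and an axiom of path independence. In Theorem 1, independence of the reporting path is a conclusion.

## 2 Model

### 2.1 Information Acquisition

The outcome $\theta$ lies in a set $\Theta$ with $d\ge2$ elements. Signals take values in a finite set, and a *history* $h$ is a finite string of signals. A *learning process* specifies the probability $P(\theta,h)$ that the outcome is $\theta$ and the signals begin with $h$. Write $\mu_h$ for the posterior. Any boundedly branching martingale of beliefs defines a process through $P(\theta,h)=P(h)\mu_h(\theta)$. When $d=2$, we identify a belief with the probability of outcome 1.

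In each period up to a horizon $T\le\infty$, the agent can pay 1 to see the next signal. A *plan* is a set $H$ of histories, closed under taking prefixes, at which he buys another signal. It uses $\tau_H$ signals and ends at the posterior $\mu_H$. We ignore zero-probability histories when comparing plans. A larger plan is Blackwell more informative.

### 2.2 Contracting

Each period ends with a message from the agent. A *contract with budget $B$* maps the sequence of messages to a reward vector $r\in[0,B]^\Theta$. The agent maximizes the expectation of $r_\theta$ less the number of signals he buys. In Li and Libgober's normalization, $B=1/c$. As in their main model, the designer sends no random messages.

Buying signals earlier and sending the same messages leaves the payoff unchanged. We therefore consider pure strategies that follow a plan in consecutive periods. A contract *sustains* $H$ if it has a best response whose plan contains $H$.

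### 2.3 Static Implementation

A *scoring rule with budget $B$* is a nonempty compact menu $M\subseteq[0,B]^\Theta$, from which the agent chooses after he finishes learning. Its value function and the payoff from a plan are
$$U_M(\mu)=\max_{r\in M}\mu\cdot r,\qquad V_M(H)=\mathbf E[U_M(\mu_H)-\tau_H].$$
Let $D(H)$ and $S(H)$ be the infimal budgets with which contracts and scoring rules, respectively, sustain $H$. Clearly $D(H)\le S(H)$.

**Main Question:** *When is $S(H)=D(H)$, and how far apart can they be?*

## 3 Structures of Dynamic Incentives

Two deviations are available under every contract. The agent can keep learning while reporting a fixed story, or he can stop learning and invent the remaining evidence.

Fix a contract with budget $B$ and a best response. For a history $h$ that it reaches, let $H_h$ be the continuation plan and $v(h)$ the continuation payoff. Let $M(h)$ be the closure of the set of reward vectors still attainable after the messages sent along $h$. These sets shrink as $h$ grows. A superscript $h$ indicates the process conditional on $h$, with sunk costs excluded.

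**Lemma 1 (Stalling).** *We have $v(h)\le V^h_{M(h)}(H_h)$. If the best response reaches a history $h'$ that extends $h$ by $n$ signals, then $v(h)\ge V^h_{M(h')}(G)$ for every plan $G$ using at most $n$ signals.*

Let $m(\mu)=\max\{\mu,1-\mu\}$. For a random belief $\mu'$ with mean $\mu$, define
$$g=\mathbf E\,\mathrm{TV}(\mu',\mu),\qquad\text{and, when }d=2,\qquad g_*=\frac{g}{2m(\mu)},$$
where TV is total variation distance.

**Lemma 2 (Forgery).** *Suppose the best response works at $h$. Let $C\ge1$ be its expected remaining effort, and compute $g$ and $g_*$ from $\mu_h$ and its final posterior. Then $C\le Bg$. When $d=2$, also $C\le Bg_*$.*

The second bound is a dynamic counterpart of the one-shot bound of Li et al. (2022). All proofs are in the appendices.

## 4 Implementing Reversible Plans via Scoring Rules

### 4.1 Reversible Learning

For an infinite sequence of signals $\omega$, let $\omega^t$ denote its first $t$ terms.

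**Definition 1 (Reversibility).** A plan $H$ is *reversible* if there are a sequence $\omega$ and dates $t_j\to\infty$ such that:

1. every $\omega^t$ has positive probability and belongs to $H$;
2. $P(\theta,h\mid\omega^{t_j})\to P(\theta,h)$ for every outcome $\theta$ and string $h$ of subsequent signals;
3. for every $h\in H$ of positive probability, $\omega^{t_j}h\in H$ for all large $j$.

Only one returning path is needed. Learning may be irreversible everywhere else.

**Theorem 1 (Reversible Learning).** *Let $H$ be reversible. Suppose that, for every $k$, some contract with budget $B$ and horizon at least $k$ sustains $H$ truncated at $k$ signals. Then, with no deadline, a scoring rule with budget $B$ sustains $H$. It leaves the agent no more than the limit inferior of his payoffs under those contracts. In particular, $S(H)=D(H)$ when $T=\infty$.*

The hypothesis holds if contracts with budget $B$ can make the probability of stopping short of $H$ arbitrarily small. The conclusion therefore does not depend on the difference between sure and nearly sure implementation.

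**Corollary 1 (Sequential Testing).** *Let $T=\infty$. Then $S(H)=D(H)$ in each of the following cases.*

*(a) Some nonempty history in $H$ has positive probability and leaves the process and the plan as they were at the start. An attempt that yields nothing is an example.*

*(b) There are two outcomes, signals are i.i.d. given the outcome, and two signal values have finite log-likelihood ratios $\alpha>0$ and $-\beta<0$. The plan continues while the log-odds stay in an open interval of length greater than $\alpha+\beta$ that contains their initial value.*

*(c) Signals are i.i.d. given the outcome, the prior has full support, and some signal values have finite log-likelihood-ratio vectors $\ell_1,\dots,\ell_k$ whose convex hull contains zero. The plan continues while the log-odds vector stays in an open set containing the closed ball of radius $\frac12\sum_i\|\ell_i\|$ around its initial value.*

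Case (b) is the test of Wald (1947). It allows overshooting, two-sided noise and arbitrarily slow drift. Noise and slow drift alone therefore do not make timing valuable. Li and Libgober's example also relies on the first arrival ending the search.

### 4.2 A Converse

A *search process* has finitely many working states, including an initial state $x_0$. The joint law of the outcome and future signals depends only on the current state. Each signal either leads to a working state or is a *finding*, after which nothing more can be learned. A finding arrives almost surely. The *graph* of the process records the possible transitions between working states, all of which are reachable from $x_0$. Let $H$ be the plan to work until a finding, and let $T=\infty$.

**Proposition 1 (Graphs for Which Scoring Rules Suffice).** *We have $S(H)=D(H)$ for every search process with a given graph if and only if $x_0$ lies on a cycle or every other state is an immediate successor of $x_0$. For any other graph and any $\epsilon>0$, some process with that graph and two outcomes has $S(H)>(2-\epsilon)D(H)$.*

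## 5 Insufficiency under Irreversible Learning

### 5.1 A Universal Upper Bound

By Lemma 2, a contract can induce work only when the work moves beliefs by at least $1/B$ on average. A sufficiently curved scoring rule rewards every such movement. Define
$$\kappa_d=\tfrac12\Big(1+\tfrac1{\ln d}\Big)\big(1+\ln(1+d\ln d)\big),$$
so that $\kappa_d\sim\frac12\ln d$.

**Theorem 2 (Universal Scoring Rules).** *For each $d$ and $B$, there is a scoring rule with budget $\kappa_dB^2$ with the following property. Under every learning process and horizon, each of its best responses contains every plan sustained by a contract with budget $B$. When $d=2$, a budget of $B^2/2+B$ suffices.*

The rules are explicit. With $\rho=1/\ln d$, the first is an affine rescaling of the smoothed logarithmic score
$$Q(\mu,\theta)=\ln(\mu_\theta+\rho/d)+\frac\rho d\sum_{i\in\Theta}\ln(\mu_i+\rho/d).\tag{1}$$
The second is a multiple of
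$$Q^*(\mu,1)=\int_0^\mu\frac{1-x}{m(x)^2}\,dx,\qquad Q^*(\mu,0)=\int_\mu^1\frac{x}{m(x)^2}\,dx.\tag{2}$$

### 5.2 Three Periods Attain the Bound

**Theorem 3 (Sharpness).** *For every $\epsilon\in(0,1)$, there are $\delta>0$, $B_0$ and $d_0$ such that the following holds for all $B\ge B_0$, and for $d=2$ or $d\ge d_0$. Some three-period process has a plan $H$ that collects all available information and is sustained by a contract with budget $B$. Yet under any scoring rule with budget at most*
$$(1-\epsilon)\tfrac12B^2\quad(d=2),\qquad\qquad(1-\epsilon)\tfrac12B^2\ln d\quad(d\ge d_0),$$
*every best response stops short of $H$ with probability at least $\delta$.*

Let $\Pi_d(B)$ be the supremum of $S(H)$ over all processes and all plans sustained with budget $B$. Theorems 2 and 3 give
$$\Pi_2(B)\sim\tfrac12B^2\quad(B\to\infty),\qquad\qquad\Pi_d(B)\sim\tfrac12B^2\ln d\quad(B,d\to\infty).$$

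The construction has two steps.

**Step One: Eliciting the task.** The first signal tells the agent which of many small tasks he may face in period 3. The contract asks him to name that task, and then concentrates its incentives on it. He would like to name a different one, since this gives him favorable odds. To deter him, we encode the binary digits of the task's address in the dispersion of his second signal. For each digit, he must choose between an option and cash before seeing that signal. Later digits are less tempting to misreport, so a geometrically decreasing sequence of stakes suffices.

**Step Two: Choosing tasks that compete.** A scoring rule must provide for all tasks at once. We choose them along a martingale of beliefs, so that their demands on the budget add up.

## 6 Additional Observations and Final Thoughts

### 6.1 Value of Dynamic Contracts

A *decision problem* is a compact set $A\subseteq[0,1]^\Theta$ of payoff vectors for the designer. The value of a plan $H$ is $\mathbf E\,U_A(\mu_H)$.

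**Theorem 4 (Value of Unrestricted Advice).** *Let $K\ge1$.*

*(a) For every decision problem and $B$, there is a scoring rule with budget $KB$ with the following property. Under every process, the value of each of its best responses is at least that of any plan sustained with budget $B$, less $\min\{1/K,\kappa_d/K^2\}$.*

*(b) There is an absolute constant $c>0$ with the following property. For all $d$ and $K$, some three-period process, decision problem and contract with some budget $B$ make every scoring rule with budget $KB$ lose at least $c\min\{1/K,(\ln d)/K^2\}$ relative to that contract.*

Li and Libgober observe that the multiplicative gain from dynamic contracts is unbounded. Theorem 4 bounds the additive gain. For a fixed number of outcomes, it vanishes quadratically in the extra budget, whatever the horizon.

### 6.2 Final Remarks

Theorem 1 concerns guarantees of effort. It does not say that scoring rules maximize expected decision value when the designer tolerates a fixed probability of early stopping. Theorem 4 bounds the loss in that case, but the exact optimum remains to be found. For fixed $d\ge3$, we have determined the order of $\Pi_d(B)$ but not its leading constant.

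## Appendix A. Dynamic Incentives

A best response is optimal conditional on every positive-probability history it reaches. Since stopping yields at least zero, its expected remaining effort is always at most $B$.

**Proof of Lemma 1.** The final reward vector lies in $M(h)$, which gives the first inequality. For the second, the agent can follow $G$ during the next $n$ periods while sending the messages that accompany $h'$. He can then choose his remaining messages to come arbitrarily close to any vector in $M(h')$. ∎

**Proof of Lemma 2.** Condition on $h$ and put $\mu=\mu_h$. Let $z$ range over the terminal histories of the best response, with posteriors $\mu_z$ and reward vectors $r(z)$. Let $\bar P$ be the law of $z$, and $P_\theta$ its law given $\theta$.

The agent could stop, draw a fictitious $z$ from any distribution, and send the corresponding messages. Drawing from $\bar P$ is unprofitable, so
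$$C\le\sum_z\bar P(z)\,(\mu_z-\mu)\cdot r(z)\le Bg.$$
Now let $d=2$. Since $g>0$, we may assume by symmetry that $0<\mu\le\frac12$. Drawing from $P_0$ is unprofitable, so
$$C\le\mu\sum_z\big(P_1(z)-P_0(z)\big)r_1(z)\le B\mu\,\mathrm{TV}(P_1,P_0).$$
Bayes' rule gives $g=2\mu(1-\mu)\mathrm{TV}(P_1,P_0)$, so the right side equals $Bg_*$. ∎

**Lemma 3 (Limits of Plans).** *Fix a scoring rule with budget $B$. Let processes $P_j$ converge pointwise to $P$, and write $V_j$ and $V$ for the corresponding payoffs.*

*(i) $V_j(G)\to V(G)$ for every bounded plan $G$.*

*(ii) If plans $H_j$ have expected effort at most $B$ under $P_j$, then a subsequence converges, history by history, to a plan $H^*$ with $V(H^*)\ge\limsup_jV_j(H_j)$.*

*(iii) A best response exists, and bounded plans approximate its payoff.*

**Proof.** The payoff of a bounded plan is the finite sum
$$\sum_z\Big[\max_{r\in M}\sum_\theta P(\theta,z)r_\theta-|z|P(z)\Big]$$
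over its terminal histories. This is continuous in $P$, which proves (i).

If a plan has expected effort at most $B$, truncating it at $n$ signals costs at most $B\Pr(\tau>n)\le B^2/n$. For (ii), choose a subsequence along which $V_j(H_j)$ tends to its limit superior $\bar v$ and, by diagonalization, $H_j\to H^*$. The truncations of $H_j$ and $H^*$ at $n$ eventually coincide. By (i), the truncation of $H^*$ earns at least $\bar v-B^2/n$. Its expected effort is therefore bounded in $n$, and letting $n\to\infty$ gives $V(H^*)\ge\bar v$.

For (iii), apply (ii) with $P_j=P$ to a maximizing sequence of plans with nonnegative payoffs, and use the truncation bound. ∎

## Appendix B. Reversible Plans

**Proof of Theorem 1.**

*Step One: Constructing the scoring rule.* For each $k$, fix a best response to the $k$th contract that contains the truncation of $H$. It reaches $\omega^t$ for every $t\le k$. Write $M^k_t=M(\omega^t)$.

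The nonempty compact subsets of $[0,B]^\Theta$ form a compact space under the Hausdorff distance induced by the sup norm. Menus within distance $\epsilon$ have value functions within $\epsilon$. Pass to a subsequence of $k$ along which the agent's payoffs tend to their limit inferior and $M^k_t\to M_t$ for every $t$. The sets $M_t$ decrease, so they converge to the nonempty compact set
$$M=\bigcap_tM_t.$$
For each $j$, choose $k_j\ge t_j+j$ in the subsequence so large that $M^{k_j}_{t_j}$ and $M^{k_j}_{t_j+j}$ are within $1/j$ of $M_{t_j}$ and $M_{t_j+j}$, respectively. Both are then within some $\epsilon_j\to0$ of $M$.

*Step Two: Verifying incentives.* Let $P_j$ be the process conditional on $\omega^{t_j}$, so that $P_j\to P$. Let $H_j$ and $v_j$ be the continuation plan and payoff at that history under contract $k_j$. Write $V_j$ for payoffs from $M$ under $P_j$. By Lemma 1, every plan $G$ using at most $j$ signals satisfies
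$$V_j(G)-\epsilon_j\le v_j\le V_j(H_j)+\epsilon_j.$$
Lemma 3 gives a subsequential limit $H^*$ of the $H_j$ with $V_M(H^*)\ge V_M(G)$ for every bounded $G$. Hence $H^*$ is a best response to $M$.

Take $h\in H$ of positive probability. For large $j$, the history $\omega^{t_j}h$ has positive probability, belongs to $H$, and has length less than $k_j$. Thus $h\in H_j$, and so $H\subseteq H^*$.

Finally, apply Lemma 1 at the empty history. For a plan $G$ using at most $t\le k$ signals, the agent's payoff under contract $k$ is at least $V_{M^k_t}(G)$. This converges to $V_{M_t}(G)\ge V_M(G)$. Taking the supremum over bounded $G$ proves the claim about his payoff. ∎

**Proof of Corollary 1.** In (a), repeat the given history forever.

In (b) and (c), it suffices to find a path that stays in the continuation region and whose log-odds return arbitrarily close to their initial value infinitely often. Condition 2 of Definition 1 then holds because signals are conditionally i.i.d. Condition 3 holds because the region is open.

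For (b), choose an interval $[x,x+\alpha+\beta)$ inside the region that contains the initial log-odds. Step up by $\alpha$ when below $x+\beta$, and step down by $\beta$ otherwise. This is a rotation of a circle of length $\alpha+\beta$, so the orbit is periodic or dense.

For (c), write $\sum_iw_i\ell_i=0$ for a probability vector $w$. As $u$ increases from zero, let the numbers of occurrences of the $k$ signals follow $uw$ rounded to the nearest integers, raising one count at a time. Every count vector is within $\frac12$ of some $uw$ in each coordinate. The log-odds therefore stay in the stated ball. By Dirichlet's simultaneous approximation theorem, $uw$ comes arbitrarily close to an integer vector for arbitrarily large $u$. At these times the log-odds approach their initial value. ∎

**Proof of Proposition 1.**

*Sufficiency.* If $x_0$ lies on a cycle, apply Corollary 1(a).

Suppose instead that every other state is a successor of $x_0$. Given a contract sustaining $H$, let $M$ be the closure of the set of all its reward vectors. At any working state, the agent can be present before sending his first message, when all of $M$ is still available. His payoff there is at least the value of stopping under $M$, and at most the value of completing $H$ under $M$. So, under $M$, completing $H$ is weakly better than stopping at every working state. Conditioning on where an alternative plan stops shows that $H$ is optimal.

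*Necessity.* Suppose $x_0$ lies on no cycle and $z\ne x_0$ is not its successor. Fix $\eta\in(0,\frac1{24})$ and put $y=\frac12-3\eta$. Assign beliefs and findings as follows:

| State | Belief | Posteriors after a finding |
|---|---|---|
| $x_0$ | $1/2$ | $1/2\pm\eta$ |
| $z$ | $y$ | $y\pm\eta$ |
| any other | $3/4$ | $0$ or $1$ |

At each state with outgoing edges, a uniformly chosen edge is followed with small probability $q$. Otherwise there is a finding, with probabilities chosen to make beliefs a martingale.

Let $B=(1+7\eta)/\eta$. In period 1 the agent may commit to $(B,0)$ or $(0,B)$. If he does not, he later chooses between $(By/(1-y),0)$ and $(0,B)$. As $q\to0$, the gain from one signal tends to

- $B\eta>1$ at $x_0$, under the first menu;
- $B\eta/(2(1-y))>1$ at $z$, under the second;
- $By/(4(1-y))>1$ elsewhere, under the second.

Every successor of $x_0$ has belief $\frac34$ and so loses nothing by passing up the first menu. For small $q$, the contract therefore sustains $H$.

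Now let a scoring rule with budget $S$ sustain $H$. Completing the search must gain at least 1 at both $x_0$ and $z$. Up to an error $o(1)S$ as $q\to0$, each gain is at most $\eta/2$ times the increase in the slope of the value function between the two findings. The two intervals are disjoint, and slopes lie in $[-S,S]$. Hence $2\le(\eta+o(1))S$. The ratio $S(H)/D(H)$ is thus at least $2/(1+7\eta)-o(1)$. Take $\eta$ small, and then $q$ small. ∎

## Appendix C. The Worst-Case Budget

### C.1 Upper Bound

**Lemma 4 (Curvature).** *There are scoring rules with budget 1 and value functions $u_d$ and, for $d=2$, $u^*$, such that every nonconstant random belief $\mu'$ with mean $\mu$ satisfies*
$$\mathbf E u_d(\mu')-u_d(\mu)>\frac{g^2}{\kappa_d},\qquad\mathbf E u^*(\mu')-u^*(\mu)>\frac{2g_*^2}{1+2g_*}.$$

**Proof.** Write $\tilde\mu_i=(\mu_i+\rho/d)/(1+\rho)$. Under (1), an agent with belief $\nu$ who reports $\mu$ instead of $\nu$ loses
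$$(1+\rho)\,\mathrm{KL}(\tilde\nu\,\|\,\tilde\mu)\ge\frac{2\,\mathrm{TV}(\nu,\mu)^2}{1+\rho},$$
by Pinsker's inequality. So the rule is proper. Setting $\nu=\mu'$ and taking expectations shows that the gain from learning is at least $2g^2/(1+\rho)$.

The first term of (1) varies by at most $\ln(1+d/\rho)$. By concavity of the logarithm, the second varies by at most $\rho\ln(1+1/\rho)<1$. Rescaling the rule to have range $[0,1]$ gives the first inequality.

Rule (2) is proper, takes values in $[0,1]$, and has $(u^*)''=m^{-2}$. Since $m$ is 1-Lipschitz, writing $\Delta=|\mu'-\mu|$ gives
$$u^*(\mu')-u^*(\mu)-(u^*)'(\mu)(\mu'-\mu)\ge\int_0^\Delta\frac{\Delta-t}{(m(\mu)+t)^2}\,dt=\psi\Big(\frac{\Delta}{m(\mu)}\Big),$$
where $\psi(x)=x-\ln(1+x)$. The function $\psi$ is convex and exceeds $x^2/(2(1+x))$ for $x>0$. By Jensen's inequality the gain is at least $\psi(2g_*)$, which gives the second inequality. ∎

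**Proof of Theorem 2.** Offer $\kappa_dB^2u_d$. Suppose a best response stops at a history where a best response to some contract with budget $B$ works. The agent could follow the latter's continuation plan, at expected cost $C\ge1$. By Lemmas 2 and 4, his reward would rise by more than $B^2g^2\ge C^2\ge C$, a contradiction.

When $d=2$, offer $\frac12B(B+2)u^*$. Since $g_*\ge C/B\ge1/B$, his reward would rise by more than
$$\frac{B(B+2)}2\cdot g_*\cdot\frac{2g_*}{1+2g_*}\ge\frac{B(B+2)}2\cdot\frac CB\cdot\frac2{B+2}=C.\qquad∎$$

### C.2 Eliciting the Task

A *task* $j$ consists of a belief $\mu_j$ and a finitely supported distribution $F_j$ of posteriors with mean $\mu_j$. The gain from a menu $M$ in this task is
$$J_j(M)=\int U_M\,dF_j-U_M(\mu_j).$$
Single out an outcome 0, and write $x(\mu)=1-\mu(0)$. Let $e_\theta$ be the belief that is certain of $\theta$.

**Lemma 5 (Embedding).** *Let $\eta\in(0,\frac14)$, $b\ge50/\eta^2$ and $q=2^{-18}\eta^2$. Take finitely many tasks with probabilities $\pi_j$, menus $M_j\subseteq[0,1]^\Theta$ satisfying $J_j(M_j)\ge1/b$, and addresses $(a_j,y_j)\in(\Theta\setminus\{0\})\times[0,1)$. Suppose that:*

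1. *$x(\mu)\ge\eta$ on the support of every $F_j$;*
2. *all the $U_{M_k}$ agree at $(1-x)e_0+xe_{a_j}$, for every $j$ and $x\in[0,\eta]$;*
3. *if $a_j=a_k$, then $\|U_{M_j}-U_{M_k}\|_\infty\le4|y_j-y_k|$; otherwise $\mu_j(a_k)=0$.*

*Then there is a three-period process in which task $j$ arises in period 3 with probability $q\pi_j$, and a contract with budget $(1+5\eta)b$ that sustains collecting all information.*

**Proof.**

*The process.* Let $\beta_n(j)$ be the $n$th binary digit of $y_j$. Choose $N$ so that distinct values of $y_j$ differ within their first $N$ digits. For $n\le N$, put
$$p_n=2^{-n/3}/16,\qquad\ell_n=\eta p_n.$$
Since $\sum_np_n<\frac14$, we can place disjoint intervals $[x_n-\ell_n,x_n+\ell_n]$ inside $[\eta/2,\eta]$. Define a random variable $X_j$ as follows:

- With probability $p_n$, it equals $x_n$ if $\beta_n(j)=0$, and is equally likely to be $x_n\pm\ell_n$ if $\beta_n(j)=1$.
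- With probability $\frac14$, it equals 0.
- With the remaining probability, it equals $\eta/2$.

Its mean $\bar x$ does not depend on $j$ and lies in $[3\eta/8,\eta]$.

The first signal is $j$, drawn from $\pi$. With probability $1-q$, the second signal ends learning at the posterior $(1-X_j)e_0+X_je_{a_j}$. With probability $q$, it leads to $\mu_j$, and the third signal then draws a posterior from $F_j$. Earlier beliefs are the corresponding conditional means. Let $\mathbf E_j$ denote expectation over the final posterior given $j$.

*The contract.* A *put with strike $s$* gives the agent the right to take $s-\mathbf 1[\theta\ne0]$ after he finishes learning. At belief $\mu$ it is worth $(s-x(\mu))^+$. The put with strike $x_n$ is worthless at all task posteriors, and its value is affine on every interval other than the $n$th. Hence
$$\mathbf E_j(x_n-x(\mu))^+=A_n+\beta_n(j)(1-q)p_n\ell_n/2,$$
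where $A_n$ does not depend on $j$. Set $t_n=A_n+(1-q)p_n\ell_n/4$, and define
$$L_k(\mu)=\mu(a_k)+(\bar x-x(\mu))^++\sum_{n\le N}p_n\Big[\beta_n(k)(x_n-x(\mu))^++(1-\beta_n(k))t_n\Big].$$
This is the value of a bundle consisting of a bet on $a_k$, some puts, and cash. The bundle's payments lie in $[-2,3]$.

In period 1 the agent names some $k$. At the end he chooses from the menu with value function
$$b\,\big[U_{M_k}+\eta(2+L_k)\big].$$
All rewards lie in $[0,(1+5\eta)b]$.

*The first two signals.* At the prior and after the first signal, $x(\mu)\ge\bar x$, so the put with strike $\bar x$ is worthless to an agent who stops. After the second signal, its expected value is at least $(1-q)\bar x/4\ge3\eta/64$. An agent who would stop earlier can take both signals and leave all his other choices unchanged. He gains at least $3b\eta^2/64>2$. He therefore takes both.

*The report.* Suppose type $j$ names $k$, and let $\Delta=\|U_{M_j}-U_{M_k}\|_\infty\le1$. By condition 2, replacing $M_j$ with $M_k$ matters only if the task arises. It gains him at most $qb\Delta$, whether or not he then performs the task. By condition 1, $L_k$ is affine on a convex set containing all task posteriors, so its expectation does not depend on that decision.

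Each misreported digit $n$ lowers the expectation of the bundle by
$$(1-q)p_n^2\ell_n/4\ge2^{-n-15}\eta.$$
If $a_j=a_k$ and $y_j=y_k$, then $\Delta=0$. If $a_j=a_k$ and the first misreported digit is $n$, then $\Delta\le2^{3-n}$. If $a_j\ne a_k$, the bet loses at least $(1-q)\bar x\ge3\eta/16$. In every case,
$$\mathbf E_j(L_j-L_k)\ge2^{-18}\eta\Delta.$$
The misreport thus costs at least $2^{-18}\eta^2b\Delta=qb\Delta$, so naming $j$ is optimal.

*The third signal.* After a truthful report, performing the task gains $bJ_j(M_j)\ge1$, so it is optimal. ∎

### C.3 Choosing the Tasks

**Proof of Theorem 3.** Take $\eta$ small, and let $b=B/(1+5\eta)\ge50/\eta^2$. We construct tasks satisfying Lemma 5, and a number $\Gamma$, such that every scoring rule $M$ with budget $S$ satisfies
$$\sum_j\pi_jJ_j(M)\le S/\Gamma.\tag{3}$$
Under $M$, the agent performs task $j$ only if $J_j(M)\ge1$. Gains are nonnegative, so Markov's inequality shows that he stops short with probability at least $q(1-S/\Gamma)$.

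It therefore suffices to obtain $\Gamma\ge(1-O(\eta))b^2/2$ for $d=2$, and $\Gamma\ge(1-O(\eta))(b^2\ln d)/2$ for $d\ge d_0(\eta)$. For $\eta$ sufficiently small relative to $\epsilon$, the theorem then holds with $\delta=q\epsilon/2$.

*Two outcomes.* Put $\lambda=2/(b-1)$ and $m_i=\frac12(1+\lambda)^i$. Let $n$ be the largest integer with $m_{n+1}\le1-\eta$. Consider the grid of beliefs $m_i$ and $1-m_i$ for $0\le i\le n+1$. There is a task at each grid point with $1\le i\le n$, and it moves the belief to one of the two neighboring grid points.

The gaps on the two sides of task $j$ are $m(\mu_j)\lambda$ and $m(\mu_j)\lambda/(1+\lambda)$. Their product divided by their sum is $w_j=m(\mu_j)/b$. So $J_j(M)$ equals $w_j$ times the increase in the chord slope of $U_M$ at $\mu_j$.

Let $M_j$ consist of $(1,0)$ together with
$$\Big(1-\frac{\mu_j}{1-\mu_j},\,1\Big)\ \text{ if }\mu_j\le\tfrac12,\qquad\Big(0,\,\frac{1-\mu_j}{\mu_j}\Big)\ \text{ if }\mu_j>\tfrac12.$$
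Its value function has a single kink, of size $1/m(\mu_j)$, at $\mu_j$. Hence $J_j(M_j)=1/b$. The second vector is 4-Lipschitz in $\mu_j$, and $U_{M_j}(\mu)=1-\mu$ on $[0,\eta]$. The conditions of Lemma 5 hold with $(a_j,y_j)=(1,\mu_j)$.

For a rule with budget $S$, slopes lie in $[-S,S]$, so $\sum_jJ_j(M)/w_j\le2S$. Choosing $\pi_j$ proportional to $1/w_j$ gives (3) with
$$\Gamma=\frac12\sum_j\frac1{w_j}=b\sum_{i=1}^n\frac1{m_i}=\frac{b(b-1)}2\Big(2-\frac1{m_n}\Big).$$
Since $m_n>(1-\eta)/(1+\lambda)^2$, this is at least $(1-O(\eta))b^2/2$.

*Many outcomes.* Let $n=\lfloor(d-1)/2\rfloor$. Besides outcome 0, designate $n$ *core* outcomes and $n$ *marker* outcomes. Put $\lambda=2/((1-\eta)b)$.

We define a walk on beliefs over the core, starting from the uniform belief. At $\mu$, choose
$$\sigma=(1,\dots,1,\sigma_i,-1,\dots,-1),\qquad\sigma_i\in[-1,1],\qquad\mu\cdot\sigma=0.$$
Such a vector exists by raising the coordinates from $-1$ to $1$ one after another. Move with equal probabilities to the two beliefs with coordinates $\mu_l(1\pm\lambda\sigma_l)$. Stop at the first time $\nu$ at which some coordinate exceeds $\eta$.

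Each step is a task. Its menu consists of $(1+\sigma)/2$ and $(1-\sigma)/2$ on the core, with zero rewards elsewhere. Its gain is
$$\frac\lambda2\sum_l\mu_l\sigma_l^2\ge\frac{\lambda(1-\eta)}2=\frac1b.$$
Its address consists of the $i$th marker and $y=(1+\sigma_i)/4$. Conditions 1–3 of Lemma 5 hold because tasks are supported on the core, menus pay nothing outside it, and menus with the same marker differ only through $\sigma_i$.

To bound the length of the walk, let $Z=\sum_l\mu_l^{1+\eta}$. For $|t|\le\lambda$, Taylor's theorem gives
$$\frac{(1+t)^{1+\eta}+(1-t)^{1+\eta}}2\le1+\gamma,\qquad\gamma=\frac{\eta(1+\eta)\lambda^2}{2(1-\lambda)}.$$
By Jensen's inequality, $\ln Z$ rises by at most $\gamma$ per step in expectation. It is bounded, starts at $-\eta\ln n$, and is at least $(1+\eta)\ln\eta$ at time $\nu$. Either $\mathbf E\nu=\infty$, or optional stopping gives
$$\mathbf E\nu\ge\frac{\eta\ln n-(1+\eta)\ln(1/\eta)}\gamma\ge(1-O(\eta))\frac{b^2\ln d}2$$
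for $d\ge d_0(\eta)$.

In either case, truncate the walk at a finite date late enough that its expected length $\Gamma$ satisfies a bound of the same form. Let $\pi_j$ be the probability of reaching task $j$, divided by $\Gamma$. The gains telescope: $\Gamma\sum_j\pi_jJ_j(M)$ is the expected increase in $U_M$ along the walk, which is at most $S$. This proves (3). ∎

## Appendix D. The Worst-Case Loss in Value

**Proof of Theorem 4.**

*(a)* Let $H$ be the plan of a best response to a contract with budget $B$. Any plan contained in $H$ has weakly lower value.

First offer the menu $KB\cdot A$. A best response does at least as well for the agent as $H$, and $\mathbf E\tau_H\le B$. The designer therefore loses at most $1/K$.

Alternatively, offer the scoring rule with value function $\frac{KB}2(U_A+u_d)$, and let $G$ be a best response. Consider a history in $H$ at which $G$ stops. Let $J$ be the expected increase in $U_A$ from completing $H$ there. Optimality of stopping and Lemmas 2 and 4 give
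$$\frac{KB}2\Big(J+\frac{g^2}{\kappa_d}\Big)\le C\le Bg.$$
Hence $J\le2g/K-g^2/\kappa_d\le\kappa_d/K^2$. It follows that
$$\mathbf EU_A(\mu_H)\le\mathbf EU_A(\mu_{G\cup H})\le\mathbf EU_A(\mu_G)+\kappa_d/K^2.$$
Use whichever of the two rules has the smaller bound.

*(b)* Apply Theorem 3 with $\epsilon=\frac12$, using the two-outcome process when there are fewer than $d_0$ outcomes. This gives absolute constants $c_0,\delta_0,B_0>0$ with the following property. For all $d'\ge2$ and $B\ge B_0$, there is a three-period process on at most $d'$ outcomes in which a contract with budget $B$ collects all information. Under every scoring rule with budget at most $c_0B^2\ln d'$, the agent stops short with probability at least $\delta_0$.

Take
$$d'=\min\{d,\lceil e^K\rceil\},\qquad B=\max\Big\{B_0,\frac K{c_0\ln d'}\Big\},$$
and give unused outcomes probability zero. Then $KB\le c_0B^2\ln d'$. Since $\ln d'\le2K$, we also have $B=O(K/\ln d')$.

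Let the decision problem be the one with value function $u_{d'}$. Wherever the agent stops short, Lemmas 2 and 4 show that completing the plan would add at least $1/(\kappa_{d'}B^2)$ to its value. The loss is therefore at least
$$\frac{\delta_0}{\kappa_{d'}B^2}\ge c\,\frac{\ln d'}{K^2}\ge c\min\Big\{\frac1K,\frac{\ln d}{K^2}\Big\}$$
for an absolute constant $c>0$. ∎
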